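# Open Tournaments in Subgroup Discovery Reveal Randomly Padded Databases

Claude

*Autonomous unpublished manuscript*

**Abstract.** The secure subgroup discovery protocol of Grosskreutz, Lemmen and Rüping finds the best quality by a knockout tournament, and spends most of its time hiding who wins each match. We ask what these bits would reveal. Fix a length limit $L\ge3$ and take any database with $N$ records, binary attributes and a constant share of each label. Suppose that its attributes are followed by $m$ secret, uniformly random ones. If $m\ge CN^{1/(L-1)}$ and $N$ is large, the first-round outcomes determine the records and their labels, up to an arbitrarily small expected fraction of errors. No attribute value has to be known in advance, and the bound on $m$ is optimal up to the constant $C$. In contrast, keeping track of the best subgroup so far uses equally many comparisons, but leaks only polylogarithmically many bits on uniformly random data. The results are information-theoretic: the attack uses exhaustive search.

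## 1 Introduction

Secure computation is expensive, and it is tempting to speed it up by disclosing intermediate results that look harmless. Consider hospitals that search their joint records for subgroups with an unusual complication rate. They would not publish counts, but they might accept that the computation shows which of two subgroups is better.

The protocol of Grosskreutz, Lemmen and Rüping [6] offers exactly this choice. It keeps masked qualities in a queue and repeatedly replaces two of them by their maximum. The encrypted circuits that conceal the winners take more than 95% of the runtime. A footnote in [6] rejects the cheaper option of discarding the loser openly, as this would disclose which quality is higher. The paper also rejects the usual scan that keeps the best subgroup so far. It does not ask what either option reveals about the *records*.

In this paper, we show that the two options are far apart. We consider binary attributes, a fixed length limit $L\ge3$, labels that both have a constant share, and a large number $N$ of records. The database is arbitrary, except that it is followed by $m$ irrelevant attributes, modeled as secret coin flips.

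- With $m=O(N^{1/(L-1)})$, the open tournament reveals all but an arbitrarily small expected fraction of the entries and labels (Theorem 1).
- With a logarithmic factor more, and at most $2^N$ original attributes, it reveals every record exactly with high probability, within a list of $(1+\delta)N$ candidates (Theorem 2).
- The order $N^{1/(L-1)}$ cannot be lowered (Theorem 3).
- The open scan leaks polylogarithmically many bits if the attributes are exchangeable, or if the scan order is random (Theorem 4).

The attack is passive and takes exponential time. It does not break the protocol of [6], which hides the outcomes.

Sections 2 and 3 cover earlier work and definitions. Section 4 describes the attack and Section 5 analyzes it. Section 6 contains the other three theorems, and Section 7 concludes.

## 2 Related Work

Reconstruction attacks go back to Dinur and Nissim [2]. The results closest to ours are those of Kasiviswanathan, Rudelson, Smith and Ullman [9] and Kasiviswanathan, Rudelson and Smith [8]. They recover one arbitrary secret column from its $L$-way marginals with $m$ random columns, for $N$ up to order $m^{L-1}$ divided by an iterated logarithm. Their attacks run in polynomial time. However, the attacker must *know the random columns* of all records, and needs *numerical* answers with error $o(\sqrt N)$. We reach order $m^{L-1}$ with neither assumption.

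Reconstruction of whole records from published counts has been demonstrated experimentally [1]. Unknown sign vectors can provably be recovered from an exact second-moment matrix [10, 11]. Rank-based attacks on web databases [13] use rankings of individual records, chosen queries and public attributes. In our setting, there is only a fixed list of comparisons between aggregates.

We borrow three ideas. Treating a sign as a noisy linear measurement is standard in one-bit compressed sensing [12], where the measurement matrix is known. (Unknown matrices have been considered algorithmically [15].) Bounding singular values by the dimensions of representations is familiar from quasirandom groups [5]. Finally, we use an elementary case of the theorem of Friedgut, Kalai and Naor [4] that a nearly Boolean linear form is close to one coordinate.

## 3 Preliminaries

### 3.1 Subgroup Discovery

A database $\mathcal D$ has $N$ labeled records and $d$ attributes with values $\pm1$. We identify an attribute with its column in $\Omega=\{\pm1\}^N$. The share $p_0$ of positive records satisfies $\eta\le p_0\le1-\eta$ for a fixed $\eta>0$. As in [6], $N$ and $p_0$ are public.

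Number the positive records first. Put $w_r=1-p_0$ for these and $w_r=-p_0$ for the others, and let $W=\mathrm{diag}(w)$. The Piatetsky-Shapiro quality of a description is the sum of $w_r$ over the records satisfying it.

A *padding* consists of $m$ independent uniform columns that follow those of $\mathcal D$ in the attribute order. Some assumption on the data is unavoidable. If all strings on $L+1$ attributes are labeled by their parity, every description of length at most $L$ has quality zero, and this remains true when the labels are reversed.

We fix $L\ge3$ and write $h=L-1$. Constants in $O(\cdot)$ and $\lesssim$ depend only on $L$ and $\eta$. The notation $o(\cdot)$ refers to $N\to\infty$ with the constants fixed.

### 3.2 The Open Tournament

Order the constraints as $A_1=-1,\ A_1=+1,\ A_2=-1,\dots$ List in depth-first order the $R$ nonempty descriptions of length at most $L$ that use no attribute twice, and put them in a queue. The *open tournament* repeatedly dequeues two descriptions, announces whether the second is at least as good as the first, and enqueues the winner. Its *first round* compares positions 1 and 2, positions 3 and 4, and so on. We set $\operatorname{sgn}0=1$.

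**Lemma 1.** *For all columns $a_1,\dots,a_h,a$ that occur in this order, the first round reveals*
$$u(a_1,\dots,a_h,a)=\operatorname{sgn}\sum_{r:\ a_{1r}=\dots=a_{hr}=1}w_ra_r .$$

*Proof.* In the search tree, children come in pairs with subtrees of equal size, so every subtree has odd size. By induction, the position of a description has the same parity as its number of constraints with value $-1$. Let $s$ require $a_1,\dots,a_h$ to be $+1$. Then the leaf $s\wedge(a=-1)$ has odd position and is followed by $s\wedge(a=+1)$. Their qualities differ by the stated sum. □

### 3.3 Tools

We view a kernel $g(x,a)$ of independent random arguments as an operator between $L^2$ spaces. We view $e:\Omega\to\mathbb R^k$ as the operator $z\mapsto\langle z,e(\cdot)\rangle$, with $a\in\Omega$ uniform. The operator, Frobenius and Schatten-4 norms are written $\|\cdot\|_{op}$, $\|\cdot\|_F$ and $\|\cdot\|_4$. Thus $\|\cdot\|_F$ is the $L^2$ norm, and
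$$\|g\|_4^4=\mathbb E_{x,x'}\big(\mathbb E_a\,g(x,a)g(x',a)\big)^2,\qquad \|e\|_4^4=\sum_{i,j}(\mathbb E\,e_ie_j)^2 .$$
The function $a\mapsto Ba$ has the same norms as the matrix $B$. Contractions, including multiplication by a function of $a$ bounded by 1, increase none of the norms. We have $\|B\|_{op}\le\|B\|_4\le\|B\|_F$ and
$$\|B\|_4^2\le\|B\|_{op}\|B\|_F,\qquad\|BB'\|_F\le\|B\|_4\|B'\|_4.\tag{1}$$
Let $A$ be a tall matrix and $U$ its polar factor, which has orthonormal columns. Comparing singular values gives
$$\|A-U\|_4^4\le\|A^\top A-I\|_F^2.\tag{2}$$

For a function $F(a_1,\dots,a_h)$, let $\mathbb E_k$ average over $a_k$. Hoeffding's decomposition is $F=\sum_{T\subseteq[h]}F_T$, where $F_T=\prod_{j\in T}(1-\mathbb E_j)\prod_{k\notin T}\mathbb E_k\,F$. The averages of the $F_T$ over a product of $h$ blocks of $n$ independent columns are orthogonal, with mean squares $n^{-|T|}\mathbb EF_T^2$.

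We also use three classical facts.

- **(A)** A hypergeometric variable is distributed as a sum of independent Bernoulli variables [14]. Hence the Berry–Esseen theorem applies to it.
- **(B)** A sum of $k$ independent uniform signs, with coefficients of modulus at least $\eta/2$, lies in a given interval of length 2 with probability $O((k+1)^{-1/2})$ [3].
- **(C)** The functions on the $k$-subsets of $[n]$ decompose into non-isomorphic, absolutely irreducible representations $V_i$ of the symmetric group, for $0\le i\le\min(k,n-k)$. Their dimensions are $\binom ni-\binom n{i-1}$ [7]. This is $n-1$ for $i=1$, and at least of order $n^2$ for $i\ge2$.

## 4 An Attack on the Open Tournament

### 4.1 The Task of Reconstruction

**Task 1.** Given $N$, $p_0$ and the first-round outcomes on the padded database, output $N$ labeled records. There must be a matching $\pi$ of output rows to true rows, depending only on the labels and the padding, under which each column of $\mathcal D$ and the label column have at most $\delta N$ errors in expectation.

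We solve this in two steps. First, we compute a *key*, which estimates the entries of later padding columns, up to one unknown sign per record. Second, we use these estimates to address individual records and read their values.

Let $K$ and $\nu$ be large integer constants and $n=\lceil(KN)^{1/h}\rceil$. We use consecutive blocks of padding columns
$$I_1,\dots,I_h,\quad J,\quad J',\quad I'_1,\dots,I'_h,$$
with $|I_k|=|I'_k|=n$, $|J|=Kn$ and $|J'|=\nu$.

### 4.2 Computing a Key

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. With $p=2^{-h}$, put
$$\sigma^2=p(1-p)\sum_rw_r^2,\qquad t(a)=\frac p\sigma\sum_rw_ra_r,\qquad c(a)=2\varphi(t(a))\le1.\tag{3}$$

We call the table formed by $I_1,\dots,I_h$ the *anchor*. For a later column $a$, the observer knows the vector $u(a)$ of the outcomes $u_S(a)=u(a_{i_1},\dots,a_{i_h},a)$, where $S=(i_1,\dots,i_h)\in I_1\times\dots\times I_h$. Let $\bar u(a)$ be their mean, and let $\Pi=(I-\mathbf 1\mathbf 1^\top/n)^{\otimes h}$. Define
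$$y(a)=\frac{\sigma}{p\,n^{h/2}}\,\Pi u(a),\qquad \hat c(a)=2\varphi\Big(\Phi^{-1}\Big(\frac{1+\bar u(a)}2\Big)\Big).$$

For a guess $z\in\{\pm1\}^{N\times hn}$ of the anchor, let $A(z)$ be the $n^h\times N$ matrix with entries $n^{-h/2}\prod_kz_{r,i_k}$. Let $U(z)$ be its polar factor, chosen by a fixed rule. The guess is *admissible* if $\|A(z)^\top A(z)-I\|_F^2\le N/\sqrt K$. Its *score* on a column $a$ is
$$\sum_r\min\Big\{1,\ \big(|(W^{-1}A(z)^\top y(a))_r|-\hat c(a)\big)^2\Big\}.$$
We take an admissible $z$ with the least average score over $J$. The key is
$$f(a)=W^{-1}U(z)^\top y(a).$$

### 4.3 Reading a Column

For a column $b$ that precedes $I'_1$, the observer can compute
$$G_r(b;f)=\frac{\sqrt N}{n^h}\sum_{S\in I'_1\times\dots\times I'_h}u(b,a_{i_1},\dots,a_{i_h})\prod_{k=1}^hf_r(a_{i_k}).$$
A record influences these comparisons only if its value in $b$ is $+1$. The modulus of $G_r$ detects this influence, whatever the unknown sign of $f_r$.

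### 4.4 The Attack

The constant $\theta>0$ below is fixed in Lemma 5.

> **Attack 1: Reconstruction from the First Round**
>
> INPUT: $N$, $p_0$ and the first-round outcomes
>
> 1. Compute the key $f$, and evaluate it on $J',I'_1,\dots,I'_h$.
> 2. For every column $b$ of $\mathcal D$ or $J'$ and every $r$, set $\hat b_r=+1$ if $|G_r(b;f)|\ge2\theta$, and $\hat b_r=-1$ otherwise.
> 3. For every $r$, take the first $a\in J'$ with $\hat a_r=+1$ and assign the label $\operatorname{sgn}(G_r(a;f)f_r(a)^h)$. If there is none, assign $+$.
>
> OUTPUT: the estimated columns of $\mathcal D$ and the labels

## 5 Analysis of the Attack

**Theorem 1.** *For all $L\ge3$ and $\eta,\delta>0$ there is a constant $C$ with the following property. If $N$ is sufficiently large and $m\ge CN^{1/(L-1)}$, Attack 1 solves Task 1 for every database with $N$ records, any number of binary attributes and $\eta\le p_0\le1-\eta$.*

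### 5.1 Linearizing the Comparisons

The error made by treating a comparison as linear is not small in $L^2$. We show that it is spread over so many directions that it is small in the Schatten-4 norm.

**Lemma 2.** *Fix $p\in\{2^{-h},1/2\}$ in (3). Let $x\in\{0,1\}^N$ have independent entries of mean $p$, and put $\xi(x,a)=\sigma^{-1}\sum_rw_r(x_r-p)a_r$. Define $g$ by*
$$\operatorname{sgn}\sum_rw_rx_ra_r=2\Phi(t(a))-1+c(a)\xi(x,a)+g(x,a).$$
*Then $\|g\|_4^4=o(1/N)$, $\|c\xi\|_4^4=O(1/N)$ and $\|g\|_{op}+\|c\xi\|_{op}=O(N^{-1/2})$. This also holds for any subset of the rows in which both labels have a constant share, with $N$ replaced by its size.*

*Proof.* We use only that both label classes have a constant share, and that $w$ is constant on each, with $\eta\le|w_r|\le1$. The singular values of $\xi$ are $|w_r|/|w|$, which gives the bounds on $c\xi$.

For a label $\ell$, let $N_\ell$ be the size of its class, and let $\bar x_\ell,\bar a_\ell$ be the means of $x,a$ on that class. Put
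$$H_\ell=\sum_{r\in\ell}(x_r-\bar x_\ell)a_r,\qquad H=\frac1\sigma\sum_\ell w_\ell H_\ell,\qquad\Delta=\frac1\sigma\sum_\ell w_\ell N_\ell(\bar x_\ell-p)\bar a_\ell .$$
Then $\xi=H+\Delta$ and $\mathbb E\Delta^2=O(1/N)$. The left side in the lemma is $u=\operatorname{sgn}(t+\Delta+H)$.

Condition on the four means, which fixes $t$ and $\Delta$. The kernel $u$ is invariant under simultaneous label-preserving permutations of $x$ and $a$. By (C) and Schur's lemma, it is an orthogonal sum of components indexed by $V_i\otimes V_j$. Each component has a single singular value, with multiplicity $\dim(V_i\otimes V_j)$.

Write $u=u_0+u_1+u_2$ for the components with $i+j=0$, $i+j=1$ and $i+j\ge2$. Here $u_0$ is the conditional mean, and $u_1$ is the projection onto the span of $H_+$ and $H_-$. The multiplicities give
$$\|u_2\|_{op}\lesssim N^{-1},\qquad\|u_1-cH\|_{op}\lesssim N^{-1/2}\|u_1-cH\|_F.\tag{4}$$
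These bounds also hold unconditionally. Indeed, by Cauchy–Schwarz, the squared operator norm is at most the expectation of the squared conditional operator norms.

Given the means, $H_+$ and $H_-$ are independent. Each is twice a centered hypergeometric variable, and
$$\operatorname{Var}H_\ell=\frac{N_\ell^2}{N_\ell-1}\,\bar x_\ell(1-\bar x_\ell)(1-\bar a_\ell^2).$$
Call the means typical if all $|\bar x_\ell-p|$ and $|\bar a_\ell|$ are at most $N^{-1/3}$. This fails with probability $e^{-\Omega(N^{1/3})}$. The conditional second moments of $u_0,u_1,H$ are always bounded, so atypical means are negligible below.

For typical means, (A) yields
$$|u_0-2\Phi(t)+1|\lesssim N^{-1/2}+|\Delta|+\sum_\ell\big(|\bar x_\ell-p|+\bar a_\ell^2\big).$$
Hence $\|u_0-2\Phi(t)+1\|_F\lesssim N^{-1/2}$.

Along any sequence of typical means, $\Delta\to0$, $\operatorname{Var}H\to1$, and the standardized $H_\pm$ converge to independent standard normals $Z_\pm$. For $\alpha_+^2+\alpha_-^2=1$,
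$$\mathbb E\big[Z_\ell\operatorname{sgn}(t+\alpha_+Z_++\alpha_-Z_-)\big]=2\varphi(t)\alpha_\ell .$$
Since second moments are bounded, the coefficients of $u_1-cH$ in the standardized $H_\pm$ tend to zero. The convergence is uniform, as one sees by passing to subsequences on which the $\alpha_\ell$ and $t\in[-\infty,\infty]$ converge. Thus $\|u_1-cH\|_F=o(1)$.

Finally,
$$g=(u_0-2\Phi(t)+1)-c\Delta+(u_1-cH)+u_2 .$$
The first two terms have Frobenius norm $O(N^{-1/2})$. The last two are bounded by (1) and (4). □

Let $A$ and $U$ denote $A(z)$ and $U(z)$ for the true anchor.

**Lemma 3.** *Let $\gamma>0$. For large $K$ and then large $N$, the following holds with probability at least $1-\gamma$. The true anchor is admissible, and*
$$\|y-cUWa\|_4\le\gamma N^{1/4},\qquad\mathbb E_a(\hat c-c)^2\le\gamma^2 .$$

*Proof.* The columns of $A$ are independent unit vectors with second-moment matrix $n^{-h}I$. Also $\operatorname{tr}(I-\Pi)\le hn^{h-1}$. Therefore
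$$\mathbb E\|A^\top A-I\|_F^2\le N/K,\qquad\mathbb E\|(I-\Pi)A\|_4^4\le N/K+hN/n.\tag{5}$$

Apply Lemma 2 with $x_r=\prod_k(1+a_{i_k,r})/2$, and collect the residuals $g_S(a)$ in a vector $\mathbf g(a)$. The projection $\Pi$ removes every term that does not depend on all $h$ indices. So
$$y-cUWa=c\,(\Pi A-U)Wa+\frac\sigma{p\,n^{h/2}}\,\Pi\mathbf g.\tag{6}$$
For the same reason we may replace $g$ by $g^\circ=\prod_k(1-\mathbb E_k)g$, which gives
$$\|\Pi\mathbf g\|_4^4\le\sum_{S,S'}(\mathbb E_a\,g^\circ_Sg^\circ_{S'})^2 .$$
A term with $S=S'$ is $O(1)$. A term with disjoint $S,S'$ has expectation $\|g^\circ\|_4^4\le\|g\|_4^4=o(1/N)$.

At most $hn^{2h-1}$ pairs remain. For such a pair, choose $k$ with $i_k\ne i'_k$. For a function $F(a_1,\dots,a_h,a)$, let $[F]^4$ be the expectation, over the other arguments, of $\|F\|_4^4$ as a kernel in $(a_k,a)$. This defines a norm, and every $\mathbb E_j$ is a contraction for it. Condition on all columns except $i_k,i'_k$ and use (1). The term then has expectation at most
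$$[g^\circ]^4\lesssim[(1-\mathbb E_k)g]^4\lesssim[(1-\mathbb E_k)u]^4+[(1-\mathbb E_k)\xi]^4 .$$
The last summand is $O(1/N)$, because all singular values involved are $O(N^{-1/2})$ and there are at most $N$. For the other summand, consider the rows in which the other $h-1$ columns equal $+1$. Except with probability $e^{-\Omega(N)}$, they include $\Omega(N)$ rows of each label. Lemma 2 on these rows, with $p=1/2$, gives $O(1/N)$ again.

Altogether, the expected fourth power of the Schatten-4 norm of the last term in (6) is
$$\lesssim\frac{N^2}{n^{2h}}\Big(n^h+\frac{n^{2h-1}}N+o\Big(\frac{n^{2h}}N\Big)\Big)\le\frac NK+o(N).$$
By (2) and (5), the same bound holds for the first term.

At most a fraction $h/n$ of the pairs $S,S'$ overlap. Since $\mathbb E_x\xi=0$, it follows that
$$\mathbb E(\bar u-2\Phi(t)+1)^2\le h/n+\|g\|_{op}^2=o(1).$$
As $\hat c$ is a continuous function of $\bar u\in[-1,1]$, we get $\mathbb E(\hat c-c)^2=o(1)$. Markov's inequality gives all three claims. □

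### 5.2 Correctness of the Key

The variable $t$ is a weighted sum of independent signs with variance $p/(1-p)\le1/3$. Comparison with Gaussian moments gives
$$\mathbb E\,c^{-2}=\tfrac\pi2\,\mathbb E\,e^{t^2}=O(1).\tag{7}$$

**Lemma 4.** *Let $\varepsilon>0$. For large $K$ and then large $N$:*

*(a) With probability at least $1-\varepsilon$, some signed permutation matrix $P$ satisfies $\|f-cPa\|_F\le\varepsilon\sqrt N$.*

*(b) For every fixed $\psi:\Omega\to[-1,1]$, we have $\mathbb E\,|\mathbb E_a[\psi f]|^2=O(1)$, where the outer expectation is over the padding.*

*Proof.* (a) Fix an anchor as in Lemma 3, with $\gamma$ small and $K\ge h\gamma^{-8}$. A summand of the score depends only on one row of $z$ and one label. So there are at most $2^{hn+1}$ different summands. By Hoeffding's inequality, with probability $1-o(1)$ all their averages over $J$ are within $\gamma^2$ of their expectations. The expected score of the chosen guess then exceeds that of the true anchor by at most $2\gamma^2N$.

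For admissible $z$, let $M=W^{-1}U(z)^\top UW$. Note that $\|M\|_{op}\le1/\eta$. By (1), (2) and Lemma 3,
$$\|W^{-1}U(z)^\top y-cMa\|_F\lesssim\gamma\sqrt N,\qquad\|(A(z)-U(z))^\top y\|_F\lesssim\gamma\sqrt N.\tag{8}$$
So the square root of the expected score is within $O(\gamma\sqrt N)$ of
$$\Big(\sum_r\mathbb E\min\{1,\ c^2(|(Ma)_r|-1)^2\}\Big)^{1/2}.$$
This expression vanishes for the true anchor, where $M=I$. For the chosen guess it is therefore $O(\gamma\sqrt N)$. Put $D_r=\min\{1,\big||(Ma)_r|-1\big|\}$. Then $\sum_r\mathbb E\,c^2D_r^2\lesssim\gamma^2N$, and Cauchy–Schwarz with (7) gives $\sum_r\mathbb ED_r\lesssim\gamma N$.

Let $\mu$ be row $r$ of $M$ and $X=\langle\mu,a\rangle$. Pointwise, $(X^2-1)^2\le D_r(9+X^4)$. As $\mathbb EX^8=O(1)$,
$$\rho:=\mathbb E(X^2-1)^2=(|\mu|^2-1)^2+2\Big(|\mu|^4-\sum_j\mu_j^4\Big)\lesssim(\mathbb ED_r)^{1/2}.$$
If $\rho\le1/4$, then $\big||\mu|^2-1\big|\le\sqrt\rho$ and $|\mu|^2-\max_j\mu_j^2\le\rho$. So $\mu$ has squared distance $O(\rho)$ from a signed coordinate vector. For $\rho>1/4$ this is trivial, as $|\mu|\le1/\eta$. Summing over $r$, we obtain a matrix $P_0$ whose rows are signed coordinate vectors, with $\|M-P_0\|_F^2\lesssim\gamma^{1/2}N$.

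It remains to show that few columns of $P_0$ are zero. Since $\|WP_0\|_F^2=\sum_jw_j^2$,
$$\|WM\|_F^2\ge\sum_jw_j^2-O(\gamma^{1/4}N).$$
Column $j$ of $WM=U(z)^\top UW$ has norm at most $|w_j|$. The columns in which $P_0$ vanishes contribute only $O(\gamma^{1/2}N)$ to the left side. Hence there are $O(\gamma^{1/4}N)$ of them. Changing that many rows turns $P_0$ into a signed permutation matrix $P$. With (8), we get $\|f-cPa\|_F^2\lesssim\gamma^{1/4}N$, which proves (a) for small $\gamma$.

(b) Since $\Pi$ removes constant vectors, every guess satisfies
$$|\mathbb E_a[\psi f]|^2\lesssim\frac N{n^h}\sum_S\big(\mathbb E_a[\psi\,(u_S-2\Phi(t)+1)]\big)^2 .$$
The right side has expectation at most $N\|c\xi+g\|_{op}^2=O(1)$. □

### 5.3 Correctness of the Reading

Let $t_r(a)$ and $c_r(a)$ be $t(a)$ and $c(a)$ with $a_r$ replaced by 0. The *ideal key* is $\kappa_r(a)=c_r(a)a_r$. As $|c_r-c|\lesssim N^{-1/2}$, we have $|\kappa(a)-c(a)a|=O(1)$.

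**Lemma 5.** *There is $\theta=\theta(L,\eta)\in(0,1)$ such that, for every $b\in\Omega$ and every $r$, the following holds with probability $1-O(1/K+1/n)$:*
$$\operatorname{sgn}(w_r)\,G_r(b;\kappa)\ge3\theta\ \text{ if }b_r=1,\qquad|G_r(b;\kappa)|\le\theta\ \text{ if }b_r=-1.$$
*The same is true for the identity key $a\mapsto a$.*

*Proof.* For the identity key, replace $c_r$ by 1 throughout.

If $b_r=-1$, the comparisons do not involve row $r$. The summands of $G_r$ are then centered and uncorrelated, so $\mathbb EG_r^2\le1/K$. Chebyshev's inequality gives the claim.

Now let $b_r=1$, and let $Q$ be the set of rows in which $b$ is $+1$. Let $Z$ be the sum defining $u(b,a_1,\dots,a_h)$, with row $r$ omitted. Put $F=u\prod_k\kappa_r(a_k)$. Averaging over row $r$ gives
$$\mathbb EF=2^{1-h}\operatorname{sgn}(w_r)\ \mathbb E\Big[\mathbf 1\{-|w_r|\le Z<|w_r|\}\prod_kc_r(a_k)\Big].\tag{9}$$

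Fix all columns except $a_k$. Then $Z$ is a constant plus a sum as in (B). The number $Y$ of its terms is binomial, with $|Q|-1$ trials and success probability at least $2^{1-h}$. Hence
$$\mathbb E\big(\Pr\nolimits_{a_k}(|Z|\le1)\big)^2\lesssim\mathbb E\frac1{Y+1}\lesssim\frac1{|Q|}.\tag{10}$$

For a lower bound, note that the terms of $Z$ are independent, symmetric, and zero with probability at least $1/2$. So the characteristic function $\chi$ of $Z$ is nonnegative. Moreover, $\chi(s)\ge1/2$ for $|s|\le|Q|^{-1/2}$. Therefore
$$\Pr(|Z|<\eta)\ge\mathbb E(1-|Z|/\eta)_+=\int\chi(s)\frac{1-\cos\eta s}{\pi\eta s^2}\,ds\gtrsim|Q|^{-1/2}.$$

To control the weights in (9), split the rows other than $r$ into two parts that divide $Q\setminus\{r\}$ as evenly as possible. If $|t_r(a_k)|>\lambda$, one part contributes more than $\lambda/2$ in modulus. This has probability $O(\lambda^{-2})$. Condition on that part, and apply the argument for (10) to the other. This gives
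$$\Pr(|Z|<\eta,\ |t_r(a_k)|>\lambda)\lesssim\lambda^{-2}|Q|^{-1/2}.$$
Taking a large constant $\lambda$, we conclude from (9) that $\operatorname{sgn}(w_r)\mathbb EG_r\ge4\theta\sqrt{N/|Q|}$ for a constant $\theta>0$.

Averaging first over $a_{kr}$ shows that $|\mathbb E_kF|\le\Pr_{a_k}(|Z|\le1)$. By (10), $\mathbb EF_T^2\lesssim1/|Q|$ for every $T\ne[h]$. Hence $\operatorname{Var}G_r\lesssim1/K+N/(n|Q|)$, and Chebyshev's inequality applies again. □

**Lemma 6.** *Fix $b\in\Omega$ and a function $f:\Omega\to\mathbb R^N$ with $\|f-\kappa\|_F\le\varepsilon\sqrt N$, where $\varepsilon\le1$. Let*
$$\Lambda=1+\max_k\mathbb E\,\big|\mathbb E_k[u(b,a_1,\dots,a_h)f(a_k)]\big|^2 .$$
*Then*
$$\frac1N\sum_r\mathbb E\min\{1,|G_r(b;f)-G_r(b;\kappa)|\}\lesssim\varepsilon\sqrt\Lambda+K^{-1/2}+\sqrt{\Lambda/n}.$$

*Proof.* Put $e=f-\kappa$, and discard the at most $\varepsilon^2N$ rows with $\mathbb Ee_r^2>1$. Bessel's inequality gives $|\mathbb E_k[u\,c(a_k)a_k]|\le1$. So for both $v=\kappa$ and $v=e$,
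$$\mathbb E\,|\mathbb E_k[u\,v(a_k)]|^2\lesssim\Lambda.\tag{11}$$

Substituting $f=\kappa+e$ splits the difference into $2^h-1$ terms. Each is $\sqrt N$ times the average of a kernel $F_r=u\prod_kv^{(k)}_r(a_k)$, where every $v^{(k)}$ is $\kappa$ or $e$ and at least one is $e$. We bound the expected modulus contributed by each Hoeffding component $F_{r,T}$, summed over the remaining rows. There are three cases.

*Case 1: $T=[h]$.* Since $\mathbb EF_r^2\le1$, the contribution is at most $N\sqrt{N/n^h}\le N/\sqrt K$.

*Case 2: there are $k\notin T$ and $j\ne k$ with $v^{(j)}=e$.* By Cauchy–Schwarz and (11),
$$\sum_r\mathbb E|F_{r,T}|\lesssim\sum_r\mathbb E|\mathbb E_kF_r|\lesssim\sqrt\Lambda\,\Big(\sum_r\mathbb Ee_r^2\Big)^{1/2}.$$
The contribution is $O(\varepsilon N\sqrt\Lambda)$.

*Case 3: $T=[h]\setminus\{k\}$, and $e$ occurs only in position $k$.* The other factors are bounded by 1, so (11) gives $\sum_r\mathbb EF_{r,T}^2\lesssim\Lambda$. As $|T|\ge1$, the contribution is $O(N\sqrt{\Lambda/n})$. □

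*Proof of Theorem 1.* Let $P$ be a signed permutation matrix minimizing $\|f-cPa\|_F$, and write $(Pa)_r=s_ra_{\pi(r)}$. Then
$$G_r(b;f)=s_r^h\,G_{\pi(r)}(b;P^\top f).$$
The key is independent of $J',I'_1,\dots,I'_h$. By Lemma 4(a), $\|P^\top f-\kappa\|_F\le2\varepsilon\sqrt N$ with probability at least $1-\varepsilon$. By Lemma 4(b), $\mathbb E\Lambda=O(1)$ for every fixed $b$.

Put $\beta=\varepsilon+K^{-1/2}+n^{-1/2}$. By Lemmas 5 and 6, all rows $r$ outside an expected fraction $O(\beta)$ have two properties. First, $G_{\pi(r)}(b;\kappa)$ satisfies the conclusion of Lemma 5. Second, it differs from $G_{\pi(r)}(b;P^\top f)$ by less than $\theta$. For these rows $\hat b_r=b_{\pi(r)}$. If this value is $+1$, we also have $\operatorname{sgn}G_r(b;f)=s_r^h\operatorname{sgn}w_{\pi(r)}$.

Next consider a column $a\in J'$. If $s_ra_{\pi(r)}f_r(a)\le0$, then $|f_r(a)-c(a)(Pa)_r|/c(a)\ge1$. By Lemma 4(a), (7) and Cauchy–Schwarz, this affects an expected fraction $O(\varepsilon)$ of the rows.

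Suppose that row $r$ has none of these failures on $J'$, and that record $\pi(r)$ has a $+1$ in $J'$. Then the two factors $s_r^h$ in Step 3 cancel, and the label is correct. The expected fraction of wrong labels is thus at most $2^{-\nu}+O(\nu\beta)$.

Choose $\nu$, then $\varepsilon$, then $K$, so that both error fractions are at most $\delta$ for large $N$. The attack uses $(2h+K)n+\nu\le CN^{1/h}$ padding columns. □

## 6 Other Reconstruction Tasks and Comparison Orders

### 6.1 Recovering Every Record Exactly

Theorem 1 might miss the rare values that matter most for privacy. Repetition closes this gap.

**Theorem 2.** *Let $L\ge3$, $\eta>0$ and $0<\delta<1$. There is a constant $C$ such that the following holds for large $N$ and every database with $d\le2^N$ binary attributes and $\eta\le p_0\le1-\eta$. If $m\ge CN^{1/(L-1)}\log(Nd)$, the first-round outcomes yield a list of at most $(1+\delta)N$ labeled records that contains the multiset $\mathcal D$ with probability at least $1-1/N$.*

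*Proof.* Let $\gamma=\delta/5$, $\delta'=\gamma\eta/160$ and $\tau=\lceil C'\log(Nd)\rceil$, with $C'$ large. Let $X$ consist of the first $\tau hn$ padding columns. Use the later ones for $\tau$ independent runs of Attack 1 with accuracy $\delta'$, each estimating $X$ and the labels.

In the analysis of a run, choose $P$ uniformly among the minimizers. Comparisons are invariant under label-preserving permutations of the rows. So for a column $b$, the error probability at a record depends only on its label and its value in $b$. With probability $1-o(1/N)$, each such class has at least $\eta N/3$ records, for every column of $X$. Given such an $X$, each of its entries and each label is wrong in a given run with probability at most $3\delta'/\eta$.

Output row $j$ of a run defines a Boolean function $b\mapsto\hat b_j$ on $\Omega$. Measure the distance between Boolean functions by their probability of disagreement. Call $j$ *bad* if it has distance more than $1/40$ from the coordinate function $b_{\pi(j)}$. Averaging Theorem 1 over $b$ shows that at most $40\delta'N$ rows are bad in expectation.

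Call record $r$ *clean* if its own output row is not bad and all other output rows have distance at least $1/4$ from $b_r$. Distinct coordinate functions have distance $1/2$. So only bad rows can make a record unclean, and each affects at most two records. By symmetry, a given record is unclean with probability at most $80\delta'/\eta=\gamma/2$.

By Hoeffding's inequality and a union bound, the following hold with probability $1-o(1/N)$:

- Every record is clean in at least $(1-\gamma)\tau$ runs.
- Every entry of $X$ and every label is correct in at least $(1-\gamma)\tau$ runs.
- For any two output rows, the fraction of disagreements on $X$ is within $1/20$ of their distance.
- The rows of $X$ are distinct.

For each of the $\tau N$ output rows, take its nearest neighbor on $X$ in every run. Form the entrywise majority of these neighbors, including the label. Keep the strings that arise at least $(1-\gamma)\tau$ times. There are at most $N/(1-\gamma)\le(1+\delta)N$ of them.

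Suppose we start from the output row of record $r$ in a run where $r$ is clean. In any other such run, the row of $r$ has observed distance at most $1/10$, and all other rows have observed distance at least $7/40$. So each vote has at least $(1-2\gamma)\tau>\tau/2$ correct entries. Every true labeled row of $X$ is therefore kept.

Finally, divide $X$ into $\tau$ groups of $h$ blocks of size $n$. Using a kept string as the key values, read every column of $\mathcal D$ with each group and take the majority. For a true row this is the identity key of Lemma 5, so each group errs with probability at most $1/4$. A union bound over the $Nd$ entries completes the proof. □

### 6.2 The Amount of Padding Is Optimal

**Theorem 3.** *For every $L\ge3$ there is $\alpha>0$ with the following property. Let $d=\lfloor\alpha N^{1/(L-1)}\rfloor$ and $m\le d$, and let $\mathcal D$ have fixed labels and uniformly random attributes. Suppose that an algorithm sees all outcomes of the tournament and outputs at most $2N$ rows. The probability that the records can be matched to these rows with at most $Nd/4$ wrong entries is $o(1)$.*

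*Proof.* For small $\alpha$, we have $R\le L(4d)^L\le Nd/10$. Fix the coins of the algorithm. It has at most $2^R$ outputs, and each allows at most $(2N)^N$ matchings. At most $2^{0.82Nd}$ tables lie within $Nd/4$ entries of a given table. The success probability is thus at most $(2N)^N2^{-0.08Nd}=o(1)$. □

By Markov's inequality, Task 1 with $\delta\le1/8$ therefore requires $m=\Omega(N^{1/(L-1)})$ in the worst case.

### 6.3 Keeping the Best Subgroup So Far

The *open scan* announces for each description whether it is strictly better than all earlier ones. Like the tournament, it uses $R-1$ comparisons.

**Theorem 4.** *Consider a random database with fixed labels and $d\ge2$ binary attributes in total.*

*(a) If the columns are exchangeable, the outcomes of the scan in depth-first order have entropy $O(\log^{L+1}d)$.*

*(b) For any distribution, the outcomes of the scan in a uniformly random public order have entropy $O(\log^2d)$, given the order.*

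*Proof.* Let $Y$ be the number of improvements. Listing their positions, followed by an end symbol, bounds the entropy by $(\mathbb EY+1)\log_2(R+1)$.

For (b), the $i$-th description is an improvement with probability at most $1/i$. This is the classical bound for record values, and gives $\mathbb EY\le1+\ln R$.

For (a), let $s$ constrain the attributes $i_1<\dots<i_\ell$, and put $i_0=0$. Replace each $i_k$ by any index in $(i_{k-1},i_k]$, keeping the values. This gives $\prod_k(i_k-i_{k-1})$ descriptions, none of which comes after $s$. Permutations within the intervals act transitively on them and preserve the distribution. So $s$ is their strict maximum with probability at most $\prod_k(i_k-i_{k-1})^{-1}$. Summing over $s$ gives $\mathbb EY\le\sum_{\ell\le L}(2+2\ln d)^\ell$. □

For example, take a uniformly random table with $2\lceil CN^{1/(L-1)}\rceil$ columns. The open tournament reveals almost every entry in the first half of the columns. The open scan, which visits the same descriptions in the same order, reveals $O(\log^{L+1}N)$ bits.

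## 7 Conclusions

For $L\ge3$, the comparison bits concealed in [6] determine an arbitrary binary database with a constant share of each label almost completely, once it is followed by order $N^{1/(L-1)}$ secret random attributes. This order is optimal. The leak comes from the choice of comparisons: the tournament pairs evenly matched subgroups, whereas the scan mostly compares with a champion that wins predictably.

Several questions remain. We have not implemented the attack, and we do not know whether the key can be found in polynomial time at this scale. The proof also leaves open the case $L=2$ and paddings with biased or dependent attributes.
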